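# CURVED ALGEBRAIC EQUATION MODELS: IDENTIFICATION UP TO TRANSLATION UNDER UNKNOWN INDEPENDENT ERRORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Points satisfying an unknown system of polynomial equations are each observed once, with independent additive errors of unknown distributions in all coordinates. An irreducible solution set is shown to be determined up to translation under a curvature condition, which holds whenever the set is not ruled by straight lines. The result covers every dimension and codimension. The true points must have a density on the set that is positive on an open piece and square integrable with a polynomial weight, so normal and polynomial tails are allowed. The characteristic functions of the true errors must not vanish on an interval. A competing model needs only independent errors and an algebraic solution set of no larger dimension. Among irreducible models with symmetric errors, the translation disappears. Under the same conditions, a minimum distance estimator is strongly consistent when the dimension is given. Two gas laws show that neither the curvature condition nor the translation can be omitted in general.

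Key words and phrases: Algebraic varieties, Identifiability, Mathematical equation models, Measurement errors, Stationary phase.
JEL classification: C14

## 1. Introduction

In the ordinary equation models of Wei (2014), the mean vectors of the observations satisfy an unknown equation $F(\mu)=0$. His examples include the ellipse $28x_1^2+28x_2^2+52x_1x_2=162$ and the pressure equation of Britt and Luecke (1973), an unbounded cubic curve. His consistency results require the number of repeated observations at each site to tend to infinity. For data without repetitions, only a clustering heuristic is suggested. This leaves a basic question: do single observations with unknown error distributions determine the equation at all?

Sometimes they do not. A straight line cannot be recovered when the true points and the errors are all normal. Nonlinearity alone is no remedy, since the surfaces $x_3=x_1x_2$ and $x_2=x_1x_3$ can produce identically distributed data (Section 4.2). On the other hand, the results below show that no such ambiguity arises for $x_3=x_1x_2+x_1^2+x_2^2$ with nonsingular normal regressors and independent normal errors.

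The problem for a line was solved by Reiersøl (1950), and the extension to linear regression with several regressors is due to Ben-Moshe (2021). Schennach and Hu (2013) treated nonlinear regression on one mismeasured regressor. Ben-Moshe noted that an extension to nonlinear functions of several mismeasured regressors would be new. Algebraic sets have been estimated under normal errors whose covariance is known (González-Sanz, Mordant, Samperio and Sen, 2025) or known up to scale (Usevich and Markovsky, 2016), and under other parametric errors (Sleem, Kiani and Lagoa, 2026).

The closest work is that of Gassiat, Le Corff and Lehéricy (2022), which was applied to supports by Capitao-Miniconi and Gassiat (2023) and Capitao-Miniconi, Gassiat and Lehéricy (2023). It identifies the whole latent distribution up to translation, for arbitrary errors in two independent blocks. However, both the true and the competing latent vectors must satisfy a dependence condition and have tails lighter than normal. This excludes the classical difficult case of normal regressors. Even for a true ellipse, it does not rule out a competitor with heavier tails on another curve.

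In this article, geometry takes the place of light tails. Let the true points have a suitably square integrable density on a curved irreducible algebraic set $V$, positive on an open piece. Let no characteristic function of a true error vanish on an interval. Then every algebraic set of no larger dimension that explains the data with independent errors contains a translate of $V$. These assumptions and those of Gassiat et al. are not nested.

Section 2 gives the models and the identification theorem, and Section 3 gives a consistent estimator. Examples and a discussion follow in Sections 4 and 5. The proofs are in the supplementary materials at the end.

Hereafter, $x_I$ is the subvector indexed by $I\subset\{1,\dots,p\}$, and $t_{-j}$ is $t$ without its $j$th coordinate. The Lebesgue measure of a set $S$ is $|S|$, and $D=-i\partial$.

## 2. Algebraic Equation Models

### 2.1 Curved Solution Sets

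An algebraic set $W\subset\mathbb R^p$ is the common zero set of real polynomials. Its dimension, degree and irreducibility are those of its Zariski closure $W_{\mathbb C}$ in $\mathbb C^p$.

**Definition 2.1.** *A distribution $P$ has a representation on $W$ if it is the distribution of $X+\epsilon$, where $X\in W$ almost surely and $X,\epsilon_1,\dots,\epsilon_p$ are independent. The representation is symmetric if each $\epsilon_j$ has the same distribution as $-\epsilon_j$.*

Throughout, $V$ is an irreducible algebraic set of dimension $k$, where $1\le k<p$. The real nonsingular points of $V_{\mathbb C}$ form a $k$-dimensional manifold $M$. Its volume measure is $\sigma$, and its normal bundle is
$$\mathcal N=\{(x,t):x\in M,\ t\perp T_xM\}.$$

**Definition 2.2.** *$V$ is curved if the following holds for every nonempty $I$. Whenever a polynomial $\sum_\kappa H_\kappa(x_{I^c})\,t_I^\kappa$ vanishes on $\mathcal N$, every coefficient $H_\kappa$ vanishes on $V$.*

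Thus, fixing some coordinates of a point imposes no algebraic constraint on the remaining coordinates of its normal vector. The set $V$ is called *ruled* if some nonempty open subset of $M$ is covered by straight lines contained in $V$.

**Lemma 2.1.** *$V$ is curved if either of the following conditions holds:*

*(i) $V$ is not ruled.*

*(ii) $V$ is the graph of a polynomial $f(x_1,\dots,x_{p-1})$, and no principal minor of the Hessian of $f$ is identically zero.*

In particular, $V$ is curved if it is bounded or if it is a curve other than a line.

### 2.2 Identification

**Theorem 2.1.** *Let $P$ have a representation $X+\epsilon$ on $V$ and a representation $X'+\epsilon'$ on an algebraic set $W$ with $\dim W\le k$. Then*
$$V+c\subset W\quad\text{for some }c\in\mathbb R^p$$
*if the following conditions hold:*

*(i) $V$ is curved.*

*(ii) $X$ has a density $w$ with respect to $\sigma$ that is positive almost everywhere on some nonempty open subset of $M$, and*
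$$\int_M(1+\|x\|)^{p+2}w(x)^2\,d\sigma(x)<\infty.$$

*(iii) No characteristic function of an $\epsilon_j$ vanishes on an interval.*

*If both representations are also symmetric, $c$ can be chosen so that $V-c\subset W$ as well.*

**Remark 2.1.** The integral in (ii) is finite if $w$ is bounded and $E\|X\|^{p+2}<\infty$. The errors need no moments or densities, and their characteristic functions may decay arbitrarily fast. Conditions (i)–(iii) concern only the true model. The set $W$ may be reducible and of any degree.

**Corollary 2.1.** *Under conditions (i)–(iii), $k$ is the least dimension of an algebraic set on which $P$ has a representation. The irreducible sets of dimension $k$ with a representation are exactly the translates of $V$. If the true representation is symmetric, $V$ is the only one of them with a symmetric representation.*

The next corollary concerns regression with any number of mismeasured regressors.

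**Corollary 2.2.** *Let $f$ and $f'$ be polynomials on $\mathbb R^{p-1}$. Let $(\xi,f(\xi))+\epsilon$ and $(\xi',f'(\xi'))+\epsilon'$ be representations of the same distribution. Then $f'(x)=f(x-c_0)+c_1$ for some constants $c_0,c_1$ if the following conditions hold:*

*(i) No principal minor of the Hessian of $f$ is identically zero.*

*(ii) $\xi$ has a bounded density that is positive on an open set, and $E\|(\xi,f(\xi))\|^{p+2}<\infty$.*

*(iii) No characteristic function of an $\epsilon_j$ vanishes on an interval.*

*If both representations are also symmetric, then $f'=f$.*

## 3. Asymptotic Aspects of Estimation

Let one observation $y_u=\mu_u+\epsilon^{(u)}$ be made at each of the sites $\mu_1,\dots,\mu_m\in V$. The sites are nonrandom and may depend on $m$. The $\epsilon^{(u)}$ are independent copies of $\epsilon$. Sites drawn independently from $w\,d\sigma$, and independently of the errors, are covered by conditioning.

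Let $\mathcal Z_d$ be the set of effective cycles of dimension $k$ and degree $d$ in complex projective $p$-space. These are finite sums of irreducible $k$-dimensional varieties whose degrees add up to $d$. In Chow coordinates, $\mathcal Z_d$ is compact and the relation $x\in\operatorname{supp}Z$ is closed (see Gelfand, Kapranov and Zelevinsky, 1994, Chapter 4). Write $[V]$ for the cycle of the projective closure of $V_{\mathbb C}$. For a single equation, $k=p-1$, a cycle is simply a nonzero polynomial of degree at most $d$ up to a scalar factor.

The estimator uses the minimum distance idea of Wolfowitz (1957). Call $Z$ *feasible* if some distribution has both of the following properties:

- It has a representation on $\mathbb R^p\cap\operatorname{supp}Z$ in which each error has zero as a median.
- Its distribution function is uniformly within $m^{-1/3}$ of the empirical one.

Let $\hat d$ be the least degree of a feasible cycle, and let $\hat Z$ be any feasible cycle of that degree.

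**Theorem 3.1.** *With probability one, $\hat d=\deg V$ for all large $m$, and every limit point of $\hat Z$ equals $[V+c]$ for some $c\in\mathbb R^p$, if the following conditions hold:*

*(i) The empirical distribution of the sites converges weakly to $w\,d\sigma$.*

*(ii) $V$, $w$ and $\epsilon$ satisfy the conditions of Theorem 2.1.*

*If the errors are also symmetric and only symmetric representations are admitted, then $\hat Z\to[V]$ almost surely. If the procedure is run with a dimension smaller than $k$, then $\hat d\to\infty$ almost surely.*

## 4. Illustrations

### 4.1 The Conic Equation

Wei (2014) placed the sites on an ellipse at equally spaced parameter values and added independent normal errors. As the spacing tends to zero, the limiting design has a smooth positive density. The symmetric version of Theorem 3.1 therefore recovers the equation from one observation per site. It needs neither the degree, nor the error variances, nor the normality of the errors.

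### 4.2 Two Examples in Thermodynamics

The ideal gas law has the form $x_3=x_1x_2$. Let $Y_1$ be uniform on $[2,3]$. Given $Y_1=\lambda$, let $(Y_2,Y_3)$ be centered normal with covariance matrix
$$\frac1{\lambda^2-1}\begin{pmatrix}1&\lambda\\ \lambda&\lambda^2\end{pmatrix}+\begin{pmatrix}1&0\\0&0\end{pmatrix}=\frac1{\lambda^2-1}\begin{pmatrix}\lambda^2&\lambda\\ \lambda&1\end{pmatrix}+\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
The left side gives a representation on $x_3=x_1x_2$, and the right side gives one on $x_2=x_1x_3$. These irreducible surfaces are not translates of each other. Conditions (ii) and (iii) of Theorem 2.1 hold, so condition (i) cannot be omitted. Fixing $\lambda$ gives the classical example for lines.

Boyle's law has the form $x_1x_2=1$. Let $Y$ have density proportional to $e^{-y_1-y_2}$ on $\{y_1>0,\ y_1y_2>1\}$. Then $Y_1-1/Y_2$ is standard exponential and independent of $Y_2$, and the same holds with the indices exchanged. This is a case of the independence property of Matsumoto and Yor (2001). Centering the errors gives representations on
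$$(x_1-1)x_2=1\qquad\text{and}\qquad x_1(x_2-1)=1.$$
Both satisfy conditions (i)–(iii). Hence, assuming errors of mean zero does not remove the translation.

## 5. Concluding Discussions

Under the density and characteristic function conditions of Theorem 2.1, the shape of an irreducible algebraic relation can be hidden by independent errors only if the relation is ruled. Repeated observations and light tails are not needed to recover it.

The theorem identifies the equation, and no claim is made about the distribution of the sites along it. The estimator shows that consistent recovery is possible, but no rate or efficient algorithm is given. Curvedness is sufficient for identification, and it is not claimed to be necessary for every individual $V$.

## Supplementary Materials

The competing equations become partial differential equations for the characteristic function of $X'$. That function equals the characteristic function of $X$ times unknown functions of single coordinates. Section S.2 describes the first factor at high frequencies, and Section S.3 assigns local frequencies to the unknown factors. Section S.4 uses curvedness to extract a translation from those frequencies.

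### S.1 Geometry

**Proof of Lemma 2.1.** The argument is the classical method of characteristics. Let $H(t_I,x_{I^c})$ vanish on $\mathcal N$. By separating real and imaginary parts, $H$ may be taken real.

Since $\mathcal N$ is Lagrangian, the Hamiltonian vector field of $H$ is tangent to $\mathcal N$. Its flow keeps $t_I$ and $x_{I^c}$ fixed, so it has constant velocity. Thus $(x+ue,t+ue')\in\mathcal N$ for small $u$, where $e_I=\partial H/\partial t_I$, $e_{I^c}=0$ and $e'_I=0$.

It suffices to show that $e=0$ on $\mathcal N$. By iteration, all $t$-derivatives of $H$ then vanish there, and Taylor's formula gives curvedness. Suppose instead that $e\ne0$ on a nonempty open subset of $\mathcal N$. The corresponding lines lie in $V$, because $V$ is algebraic. This contradicts (i).

Under (ii), $t=\lambda(-\nabla f,1)$. Put $I_0=I\setminus\{p\}$. Since $e$ is tangent to a graph, $e_{I_0}\neq0$. Choose the point so that $\lambda$, $\nabla_{I_0}f$ and $\det\nabla^2_{I_0}f$ are nonzero. Then $(\lambda+ue_p')\nabla_{I_0}f(x+ue)$ is a nonzero constant. Both factors are polynomials in $u$, so both are constant. Hence $(\nabla^2_{I_0}f)e_{I_0}=0$, a contradiction. ∎

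Let $\mathcal N_{\mathbb C}$ be the conormal bundle of the nonsingular part of $V_{\mathbb C}$. It is smooth and irreducible of dimension $p$, and every nonempty open subset of $\mathcal N$ is Zariski dense in it. Regard $x$ and $t$ as elements of its function field. Under the conditions of Theorem 2.1, four facts will be used.

**(F1)** The coordinates of $t$ are algebraically independent, by Definition 2.2 with $I=\{1,\dots,p\}$. Consequently, $V_{\mathbb C}$ is invariant under no translation $e\ne0$. Otherwise it would be invariant under $\mathbb Ze$, hence under $\mathbb Ce$, which gives $e\cdot t=0$.

**(F2)** For every nonempty $I$ there is $B\subset I^c$ such that $(t_I,x_B)$ is algebraically independent and has at least $k+1$ entries.

Indeed, let $x_B$ be a transcendence basis of $\mathbb C(x_{I^c})$. Independence follows from curvedness, and the number of entries is at least $k$. If it were exactly $k$, then $x_I$ would be algebraically independent over $\mathbb C(x_{I^c})$. The set $V_{\mathbb C}$ would then be invariant under $\mathbb C^I$, contrary to (F1).

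**(F3)** By (F1), there is a nonzero polynomial $\Delta$ such that $(x,t)\mapsto t$ is a finite unramified covering over $\{\Delta\ne0\}$. Choose $(x^*,t^*)\in\mathcal N$ with $x^*$ in the open set of condition (ii) and $\Delta(t^*)\prod_jt_j^*\neq0$. Let $K=\prod_jK_j$ be a small closed cube centered at $t^*$.

Complex conjugation permutes the sheets over $K$, so each sheet is real everywhere or nowhere. Denote the real sheets by $x^1(t),\dots,x^n(t)$, with $x^1(K)$ inside that open set. They are exactly the critical points of $x\mapsto t\cdot x$ on $M$, and they are nondegenerate because the covering is unramified. Each $x^l$ is an analytic submersion into $M$ and is homogeneous of degree zero. The function $h_l(t)=t\cdot x^l(t)$ has gradient $x^l(t)$.

**(F4)** An analytic function on $K$ that is homogeneous of degree zero and constant on one interior slice $\{t_j=\text{const}\}$ is constant. Further, a difference $x_j^l-x_j^{l'}$ cannot be a nonzero constant. Both terms are roots of the same minimal polynomial over $\mathbb C(t)$, which would otherwise be invariant under a nonzero shift. Therefore, if $x^l_j\not\equiv x^{l'}_j$, then $\partial_{j'}\partial_j(h_l-h_{l'})\not\equiv0$ for some $j'\ne j$.

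After translating $X$ and $X'$ by the same vector, assume that $0\in V$. Each $x^1_j$ is then either nonconstant or identically zero.

### S.2 The Characteristic Function at High Frequencies

Let $\phi$ and $\psi$ be the characteristic functions of $X$ and $X'$. Put $Q=(-1,1)^p$ and $q=\lfloor p/2\rfloor+1$. The first lemma is a version of the mean square asymptotics of Agmon and Hörmander (1976).

**Lemma S.1.** *There are $A_l\in L^2(K)$, with $A_1\neq0$ almost everywhere, such that as $R\to\infty$,*
$$\int_K\Big\|R^{k/2}\phi(Rt+y)-\sum_{l=1}^nA_l(t)e^{iRh_l(t)}e^{iy\cdot x^l(t)}\Big\|^2_{H^q(Q)}dt\to0,$$
*where the Sobolev norm is taken in $y$.*

**Proof.** First replace $w$ by a function in $C_c^\infty(M)$. Stationary phase (Hörmander, 1990, Theorems 7.7.1 and 7.7.6) gives uniform convergence, including all $y$-derivatives. Here $A_l(t)$ equals $w(x^l(t))$ times a continuous, nowhere zero factor that does not depend on $w$.

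By Bézout's theorem and the area formula for coordinate projections, a ball of radius $r$ has $\sigma$-measure at most $Cr^k$. Schur's test then gives
$$\int e^{-\|s\|^2/(2R^2)}|\widehat{f\sigma}(s)|^2ds=CR^p\iint e^{-R^2\|x-x'\|^2/2}f(x)\overline{f(x')}\,d\sigma\,d\sigma\le CR^{p-k}\|f\|^2_{L^2(\sigma)}.$$
Since $x^l$ is a submersion, also $\|f\circ x^l\|_{L^2(K)}\le C\|f\|_{L^2(\sigma)}$.

Apply these bounds to $f=x^\kappa w$ with $|\kappa|\le q$. The difference in the lemma is linear in $w$, and its norm in $L^2(K;H^q(Q))$ is at most $C\|(1+\|x\|)^qw\|_{L^2(\sigma)}$, uniformly in $R\geq1$. This weighted norm is finite by condition (ii). It dominates the $L^1(\sigma)$ norm because $2q>k$, and $C_c^\infty(M)$ is dense for it. Approximation completes the proof. ∎

**Lemma S.2.** *Suppose $x_j^l\not\equiv x_j^{l'}$. Let $u_R(t_j)$ and $u_R'(t_{-j})$ be measurable maps into fixed compact metric spaces, and let $\Phi$ be continuous on the product of these spaces. Let $A\in L^1(K)$, and let $S_R\subset K$ be a product of measurable sets in $t_j$ and $t_{-j}$. Then*
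$$\int_{S_R}A\,e^{iR(h_l-h_{l'})}\Phi(u_R,u_R')\,dt\to0.$$

**Proof.** Approximate $\Phi$ uniformly, and $A$ in $L^1$, by finite sums of continuous products. It then suffices to treat $\iint e^{iRh(a,b)}U(a)U'(b)\,da\,db$, where $h=h_l-h_{l'}$, $a=t_j$, $b=t_{-j}$ and $|U|,|U'|\le1$.

After two applications of the Cauchy–Schwarz inequality, the fourth power of its modulus is at most
$$C\int e^{iR\{h(a,b)-h(a',b)-h(a,b')+h(a',b')\}}\,da\,da'\,db\,db'.$$
By (F4), this phase is analytic and nonconstant. It therefore maps Lebesgue measure to an absolutely continuous measure, and the Riemann–Lebesgue lemma applies. ∎

The *window* of $t_j$ is the interval $[\lfloor Rt_j\rfloor,\lfloor Rt_j\rfloor+1]$.

**Lemma S.3.** *There are open sets $U_j\subset\mathbb R$ and continuous functions $\alpha_j$ on $U_j$, vanishing on no interval, such that*
$$\psi(s)=\phi(s)\prod_j\alpha_j(s_j)\quad\text{on }\prod_jU_j.\tag{1}$$
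*If both representations are symmetric, the $\alpha_j$ are real. The set $K_j^R$ of those $t_j\in K_j$ whose window lies in $U_j$ satisfies $|K_j\setminus K_j^R|\to0$.*

**Proof.** Let $\gamma_j$ and $\gamma_j'$ be the characteristic functions of the errors, so that $\phi\prod\gamma_j=\psi\prod\gamma_j'$. Let $U_j$ be the $j$th projection of $\{\phi\ne0\}$. By condition (iii), $\gamma_j\gamma_j'\ne0$ on a dense open subset $O_j$ of $U_j$.

Given a point of $U_j$, fix the other coordinates in the sets $O_{j'}$ so that $\phi\neq0$ there. Near this point, $\gamma_j/\gamma_j'$ agrees on $O_j$ with a constant multiple of $\psi/\phi$. It therefore extends to a continuous function $\alpha_j$, and (1) follows by continuity.

For $t_j\notin K_j^R$, let $Rt_j+\delta$ be the first point of the window outside $U_j$. Then $\phi$ vanishes whenever its $j$th argument is this point. Lemma S.1 and the Sobolev embedding give
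$$\int_{\{t\in K:\,t_j\notin K_j^R\}}\Big|\sum_lA_le^{iRh_l}e^{i\delta x_j^l}\Big|^2dt\to0.$$
The cross terms tend to zero by Lemma S.2. Hence the integral of $|A_1|^2$ over this set tends to zero, and so does the measure of the set. ∎

### S.3 Local Frequencies of a Continuous Function

No bound on the growth or oscillation of $\alpha_j$ is available. The following construction needs none.

Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$. For a constant $C_0$, let $\mathcal T$ be the set of distributions $T$ on $(-2,2)$ satisfying
$$\langle T,\chi\rangle=1,\qquad|\langle T,\theta e^{i\xi v}\rangle|\le C_0\|\theta\|_{C^1}\quad(\xi\in\mathbb R,\ \theta\in C_c^\infty(-2,2)).\tag{2}$$
This set is compact and metrizable in the weak topology.

Let $\alpha$ be continuous on a closed unit interval $E$. Call $(\zeta,r)\in\mathbb C\times[1,\infty)$ a *visible pair* if there is an interval $(s_0-2/r,s_0+2/r)\subset E$ such that some scalar multiple of
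$$v\mapsto\alpha(s_0+v/r)e^{-i\zeta v/r}$$
belongs to $\mathcal T$. Informally, $\zeta$ is a complex frequency of $\alpha$, located with precision $r$.

**Lemma S.4.** *There is a choice of $C_0$, depending only on $\chi$, with the following property. If $\alpha$ vanishes on no interval and $N\geq1$ is an integer, then at least one of the following holds:*

*(a) Some visible pair has $r\le32N^2$.*

*(b) There are $N$ visible pairs whose discs $\{z:|z-\zeta|\le Nr\}$ are disjoint.*

**Proof.** Let $F\subset\mathbb C$ be nonempty with at most $N$ points. The main task is to find a visible pair with
$$r\le16N^2+\operatorname{dist}(\zeta,F)/(8N).\tag{3}$$

Put $\rho(\eta)=16N^2+\operatorname{dist}(\eta,-\operatorname{Im}F)/(8N)$ for real $\eta$. Then $\int\rho^{-2}d\eta\le1$. Hence a solution of $\eta'=\rho(\eta)^2$ runs from $-\infty$ to $\infty$ on an open interval, which can be placed inside $E$.

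Put $r(s)=\rho(\eta(s))$ and choose $\beta$ with $\beta'=\eta$. The function $\beta$ is bounded below, and $\beta''=r^2$. The function $1/r$ is $1/8$-Lipschitz and tends to zero at both ends. Thus, for every $s_0$ in the domain, the interval $|s-s_0|\le4/r(s_0)$ lies in the domain, and $2/3\le r(s)/r(s_0)\le2$ on it.

The function $f=\alpha e^{-\beta}$ is bounded and not identically zero. Therefore
$$\mathcal M=\sup\Big|\int f(s)\,\theta\big(r(s_0)(s-s_0)\big)e^{i\xi s}ds\Big|$$
is finite and positive. Here the supremum is over all $s_0$, all real $\xi$, and all $\theta\in C_c^1(-1,1)$ with $\|\theta\|_{C^1}\le1$. Choose $s_0$, $\theta_0$ and a frequency that give at least $\mathcal M/2$. Write $r=r(s_0)$, $\eta=\eta(s_0)$ and $f_0(v)=f(s_0+v/r)/(r\mathcal M)$.

A fixed partition of unity splits any $\theta\in C_c^1(-2,2)$ into pieces supported in open intervals of radius $1/2$. Applying the definition of $\mathcal M$ at their centers gives
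$$\Big|\int f_0\theta e^{i\xi v}dv\Big|\le C\|\theta\|_{C^1}\quad\text{for all real }\xi.$$

Let $\beta_0(v)=\beta(s_0+v/r)-\beta(s_0)-\eta v/r$. Since $\beta_0(0)=\beta_0'(0)=0$ and $0\le\beta_0''\le4$, the functions $e^{\pm\beta_0}$ have absolutely bounded $C^1$ norms on $[-2,2]$. Hence $T_0=f_0e^{\beta_0}$ satisfies the same type of bound as $f_0$. It is a multiple of $\alpha(s_0+v/r)e^{-\eta v/r}$.

With $\theta_1=\theta_0e^{-\beta_0}$, some real $\xi$ satisfies $|\int T_0\chi\theta_1e^{i\xi v}dv|\ge1/2$. Since $\|\hat\theta_1\|_{L^1}\le C$, Fourier inversion yields a real $\xi_1$ with $|\int T_0\chi e^{-i\xi_1v}dv|\ge1/C$. Normalizing $T_0e^{-i\xi_1v}$ gives an element of $\mathcal T$ for a fixed $C_0$. Thus $(r\xi_1-i\eta,r)$ is visible, and it satisfies (3).

If (a) fails, (3) implies $\operatorname{dist}(\zeta,F)\ge4Nr$. Now choose $N$ pairs successively. At each stage, the candidates are the visible pairs whose $\zeta$ is at distance at least $4Nr$ from all previous centers. Select a candidate whose $r$ is at most twice the infimum over the candidates. The candidate sets decrease, so $r_a\le2r_b$ for $a<b$. Hence $|\zeta_a-\zeta_b|\ge4Nr_b>N(r_a+r_b)$, which proves (b). ∎

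### S.4 Proof of Theorem 2.1

Choose a finite family $\mathcal G$ of nonzero real polynomials vanishing on $W$. It is to include generators of the ideal of $W$. For each set $L$ of $k+1$ indices, it is also to include a polynomial $G_L$ involving only $x_L$; one exists because $\dim W\le k$. Let $d$ bound all the degrees. Since $G(X')=0$ almost surely,
$$G(D)\psi=0\qquad(G\in\mathcal G)\tag{4}$$
in the sense of distributions. Below, $R\to\infty$ along a sequence, and subsequences are taken without change of notation.

**Step 1: Selecting frequencies.** The following dichotomy is in the spirit of concentration-compactness (Lions, 1984). Define
$$\pi_j(N,R)=\sup_{a\in\mathbb C}\big|\{t_j\in K_j^R:\ \alpha_j\text{ has a visible pair on the window with }r+|\zeta-a|\le N\}\big|.$$
Assume that this converges for every $j$ and every integer $N$. Let $J$ contain those $j$ for which some limit is positive, and let $I=J^c$.

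For $j\in J$, choose centers $a_j(R)$ and sets $S_j\subset K_j^R$ with $\liminf|S_j|>0$, together with visible pairs $(\zeta_j,r_j)$ for $t_j\in S_j$, such that
$$r_j+|b_j|\le N_0,\qquad b_j=\zeta_j-a_j(R),$$
for a fixed $N_0$.

For $j\in I$, put $S_j=K_j^R$. Let $N=N(R)\to\infty$ so slowly that $\pi_j(64N^3,R)\to0$ for all $j\in I$. If a window satisfies Lemma S.4(a), assign that pair to the corresponding values of $t_j$. Otherwise, divide these values into $N$ equal intervals and assign the pairs from Lemma S.4(b). Then
$$\sup_{z\in\mathbb C}\big|\{t_j\in S_j:|\zeta_j-z|\le Nr_j\}\big|\le\pi_j(64N^3,R)+|K_j|/N\to0.\tag{5}$$

For every $j$, let $T_j\in\mathcal T$ be the function associated with the selected pair, and write its center as $s_0=Rt_j+\delta_j$. The pairs, the $T_j$ and the centers can be taken to be step functions of $t_j$. Put $S=\prod_jS_j$. Products and quotients of vectors below are coordinatewise.

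**Step 2: Normalizing the polynomials.** For $y\in\mathbb C^J$, define
$$g_G(y)=G(\zeta_I,a(R)+y)/n_G,$$
where $n_G$ is the Euclidean norm of the coefficient vector of the numerator. If $n_G=0$, put $g_G=1$. The family $g=(g_G)$ depends on $t$ only through $t_I$.

A nonzero univariate polynomial $H$ of degree at most $d$ satisfies $r|H'(\zeta)|\le(d/N)|H(\zeta)|$ unless it has a root within $Nr$ of $\zeta$. Now let $H$ be a polynomial in $z_I$ of degree at most $d$. Apply this observation in each variable to each derivative of $H$. By (5) and Fubini's theorem,
$$r_I^\kappa|\partial^\kappa H(\zeta_I)|\le(d/N)^{|\kappa|}|H(\zeta_I)|\quad\text{for all }\kappa,$$
outside a set whose measure tends to zero uniformly in $H$.

Use this for the coefficients in $y$ of $G(z_I,a(R)+y)$. It follows that $n_G\ne0$ outside a set of vanishing measure, and that
$$G(\zeta+rz)/n_G-g_G(b+r_Jz_J)\to0\tag{6}$$
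coefficientwise in $z$, in measure on $S$.

**Step 3: Passing to a limiting equation.** The data $(t,\delta,1/r,(T_j)_j,b,g)$ lie in a fixed compact metric space. Assume that the images of Lebesgue measure on $S$ converge weakly to a measure $\nu$. This measure is nonzero, and its $t$-marginal is dominated by Lebesgue measure. It is a product of one factor for each $j\in J$ and one factor for the block $I$, which includes $g$. If $I$ is empty, the last factor is a point mass.

Fix $G\in\mathcal G$ and test functions $\theta_j\in C_c^\infty(-2,2)$ for $j\in J$. Define the following continuous functions of the data:
$$\Pi_l=\prod_{j\in I}\big\langle T_j,\ \chi(v)e^{i(\delta_j+v/r_j)x_j^l(t)}\big\rangle,$$
$$\Gamma_l=\Big\langle g_G\big(x_J^l(t)+b+r_JD\big)\bigotimes_{j\in J}T_j,\ \prod_{j\in J}\theta_j(v_j)e^{i(\delta_j+v_j/r_j)x_j^l(t)}\Big\rangle.$$
If $J$ is empty, $\Gamma_l$ is the scalar $g_G$. By (1) and (4),
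$$G(\zeta+rD_v)\Big[\phi(Rt+\delta+v/r)\prod_jT_j(v_j)\Big]=0.$$
Multiply this by $R^{k/2}/n_G$ and test it against $\prod_{j\in I}\chi(v_j)\prod_{j\in J}\theta_j(v_j)$.

Since $q>p/2$, every $f\in H^q(Q)$ has an extension whose Fourier transform has $L^1$ norm at most $C\|f\|_{H^q(Q)}$. Thus (2) gives, for arbitrary test functions $\vartheta_j$,
$$\Big|\int f(\delta+v/r)\prod_jT_j(v_j)\vartheta_j(v_j)\,dv\Big|\le C\|f\|_{H^q(Q)}\prod_j\|\vartheta_j\|_{C^1}.$$
After the derivatives are moved to the test functions, this bound allows the substitution of Lemma S.1 and (6). Hence $\sum_lA_le^{iRh_l}\Pi_l\Gamma_l\to0$ in measure on $S$. The sum is bounded by $C\sum_l|A_l|$, so
$$\int_S\Big|\sum_lA_le^{iRh_l}\Pi_l\Gamma_l\Big|^2dt\to0.\tag{7}$$

Next, the sheets are separated. Let $\mathcal E=\{l:x_J^l\equiv x_J^1\}$ and $\Lambda=\sum_{l\in\mathcal E}A_le^{iRh_l}\Pi_l$. For $l\in\mathcal E$, one has $\Gamma_l=\Gamma_1$. A sheet in $\mathcal E$ and a sheet outside $\mathcal E$ differ in some coordinate $j\in J$. Since $g$ does not depend on that $t_j$, Lemma S.2 removes their cross term in (7). Therefore
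$$\int_S|\Lambda\Gamma_1|^2dt\to0.\tag{8}$$
The $\Pi_l$ do not involve $g$, so Lemma S.2 also removes every cross term in $|\Lambda|^2$. Approximating $|A_1|^2$ in $L^1$ by continuous functions gives
$$\liminf\int_S|\Lambda|^2dt\ge\int|A_1\Pi_1|^2d\nu>0.\tag{9}$$

To verify the strict inequality, fix $j\in I$ and the data of coordinate $j$. The entire function $x\mapsto\langle T_j,\chi e^{ivx/r_j}\rangle$ equals one at zero, so it has countably many zeros. By (F4), $x_j^1$ is identically zero or is a nonconstant analytic function of $t_{-j}$. When $g$ is ignored, $\nu$ is a product over all coordinates, and the distribution of $t_{-j}$ is absolutely continuous. Hence $\Pi_1\ne0$ almost everywhere.

Let $\Gamma^*$ be a uniformly convergent sum, with positive weights, of the functions $|\Gamma_1|^2$. The sum runs over all $G$ and a countable dense family of test functions. By (8), $\int_S\Gamma^*|\Lambda|^2dt\to0$. Combine this with (9) and the integrable bound $|\Lambda|^2\le C\sum_l|A_l|^2$. It follows that $\liminf|S\cap\{\Gamma^*\le\varepsilon\}|$ has a positive lower bound independent of $\varepsilon>0$. The portmanteau theorem now gives $\nu\{\Gamma^*=0\}>0$. On this set,
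$$g_G\big(x_J^1(t)+b+r_JD\big)\bigotimes_{j\in J}T_j=0\qquad(G\in\mathcal G).\tag{10}$$

For $j\in J$, the univariate polynomials $H$ with $H(b_j+r_jD)T_j=0$ form a proper ideal $\mathfrak a_j$. Let $z_j$ be its lexicographically first common zero, with $z_j=0$ if the ideal is zero. This choice is Borel measurable. Indeed, having a nonzero annihilator of degree at most a given integer is a closed condition, and the monic generator varies continuously where its degree is fixed.

The rule $H(b_j+r_jD)T_j\mapsto H(z_j)$ is a well-defined linear functional. Applying the tensor product of these functionals to (10) shows that
$$g_G\big(x_J^1(t)+z\big)=0\qquad(G\in\mathcal G)\tag{11}$$
on a set of positive $\nu$-measure.

**Step 4: Using curvedness.** Regard $g$ as a point of a finite-dimensional vector space, in which $g_G$ involves only variables that occur in $G$. Let $\Xi$ be the set of complex $(t,z,g)$ such that either $\Delta(t)=0$, or some $(x,t)\in\mathcal N_{\mathbb C}$ satisfies $g_G(x_J+z)=0$ for all $G$. It is Zariski closed because the covering in (F3) is finite. By (11), it has positive measure under the product of the distributions of $(t_I,g)$ and of $(t_j,z_j)$, $j\in J$.

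Every finite Borel measure on a complex affine space is a countable sum of measures, each carried by an irreducible variety and vanishing on its proper subvarieties. To see this, remove the atoms, then the curves of positive remaining mass, and so on. By Fubini's theorem, a product of such pieces vanishes on the proper subvarieties of the product. Consequently, there are irreducible varieties of positive measure with
$$Z_I\times\prod_{j\in J}Z_j\subset\Xi.\tag{12}$$
Each has Zariski dense projection to its $t$-coordinates, because their distributions are absolutely continuous. No $g_G$ vanishes identically on $Z_I$. If $I$ is empty, $Z_I$ is the single point $\lim g$.

By the Nullstellensatz, (12) remains valid over any algebraically closed extension of $\mathbb C$. Let $t_1,\dots,t_p,\tau$ now be indeterminates, and use the field of Puiseux series in $1/\tau$ over $\overline{\mathbb C(t)}$.

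Choose a point $(\tau t_I,g)$ of $Z_I$ with all $g_G\neq0$ and with Puiseux coefficients in $\overline{\mathbb C(t_I)}$. For $j\in J$, choose a point $(\tau t_j,z_j)$ of $Z_j$, where $z_j$ is a Puiseux series in $1/(\tau t_j)$ over $\mathbb C$. Split $J=J'\cup J''$ according to the leading term:
$$z_j=c_j(\tau t_j)^{\lambda_j}+\text{lower powers},\quad c_j\ne0,\ \lambda_j>0\qquad(j\in J'),$$
$$z_j=c_j+\text{negative powers}\qquad(j\in J'').$$

By (12), some $(x,\tau t)\in\mathcal N_{\mathbb C}$ satisfies $g_G(x_J+z)=0$ for all $G$. Then $(x,t)$ also lies in $\mathcal N_{\mathbb C}$ and is a generic point of it. In particular, $x$ is algebraic over $\mathbb C(t)$ and does not involve $\tau$.

Let $g_G^0(y)$ be the leading coefficient in $\tau$ of $g_G((\tau^{\lambda_j}y_j)_{j\in J'},y_{J''})$. It is a nonzero polynomial over $\overline{\mathbb C(t_I)}$, and
$$g_G^0\big((c_jt_j^{\lambda_j})_{j\in J'},\ (x_j+c_j)_{j\in J''}\big)=0.\tag{13}$$
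Suppose that $I'=I\cup J'$ is nonempty. Take $B\subset J''$ from (F2), and take a set $L\subset I'\cup B$ of $k+1$ indices. For $G=G_L$, equation (13) contradicts the algebraic independence of $(t_{I'},x_B)$.

Therefore $I=J'=\emptyset$. Each $g_G$ is the limit of the normalized translates $G(a(R)+\cdot)/n_G$, and it vanishes on $V_{\mathbb C}+c$.

**Step 5: The centers are bounded.** Suppose instead that $\|a(R)\|\to\infty$ and $a(R)/\|a(R)\|\to e$ along a subsequence. The curve selection lemma states that a point in the closure of a semialgebraic set is the limit of a semialgebraic path in that set (Bochnak, Coste and Roy, 1998, Theorem 2.5.5). It provides a path $a\to\infty$ along which $a/\|a\|\to e$ and all the normalized translates tend to the same limits $g_G$.

By its Puiseux expansion, the unit tangent of this path tends to $e$. Points at arc length $u$ apart therefore differ asymptotically by $ue$. Hence $g_G(\cdot+ue)$ is proportional to $g_G$ for every real $u$. All the $g_G$ thus vanish on $V_{\mathbb C}+c+\mathbb Ce$. By (F1), this set has dimension $k+1$, so some $k+1$ coordinates $x_L$ are algebraically independent on it. This contradicts $g_{G_L}\ne0$.

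So $a(R)$ is bounded. After enlarging $N_0$, repeat Steps 2–4 with $a(R)=0$. Now $g_G$ is proportional to $G$, and therefore $V_{\mathbb C}+c\subset W_{\mathbb C}$.

By dimension, $V_{\mathbb C}+c$ is an irreducible component of $W_{\mathbb C}$. Real points are Zariski dense in $W_{\mathbb C}$, and hence in each component. Thus $V_{\mathbb C}+c=V_{\mathbb C}+\bar c$, and (F1) shows that $c$ is real. This proves $V+c\subset W$.

**Step 6: Symmetric errors.** Keep $a(R)=0$. Since $\alpha_j$ is real, $e^{ib_jv/r_j}T_j$ is a scalar multiple of a real distribution. This is a closed condition, so it holds $\nu$-almost everywhere. Conjugation then shows that $-\bar z_j$ is also a common zero of $\mathfrak a_j$.

Hence (10) gives both $G(x^1(t)+z)=0$ and $G(x^1(t)-\bar z)=0$. As $G$ and $x^1(t)$ are real, the second equation is equivalent to $G(x^1(t)-z)=0$. Add the equations $g_G(x-z)=0$ to the definition of $\Xi$. Step 4 then yields a single $c$ with $V_{\mathbb C}\pm c\subset W_{\mathbb C}$, and $c$ is real as before. ∎

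### S.5 Proofs of the Remaining Results

**Proof of Corollaries 2.1 and 2.2.** A set of dimension less than $k$ cannot contain $V+c$. An irreducible set of dimension $k$ that contains $V+c$ equals it. Conversely, shifting the errors gives a representation on any translate of $V$. In the symmetric case, $V+c=V-c$, so $c=0$ by (F1). This proves Corollary 2.1.

Polynomial graphs are irreducible. The density on the graph of $f$ is the density of $\xi$ divided by $(1+\|\nabla f\|^2)^{1/2}$. Corollary 2.2 therefore follows from Lemma 2.1(ii), Remark 2.1 and Corollary 2.1. ∎

**Proof of Theorem 3.1.** Let $P_m$ be the average of the distributions of $y_1,\dots,y_m$. It has a representation on $V$, and it converges weakly to the distribution $P$ of $X+\epsilon$.

Using the marginal quantiles of $P_m$, all lower orthants can be bracketed to accuracy $O(1/m)$ by $O(m^p)$ orthants with open or closed sides. Hoeffding's inequality and the Borel–Cantelli lemma then apply. With probability one, the empirical distribution function is eventually within $m^{-1/3}$ of that of $P_m$. Work on this event. Shifting the errors to have median zero makes a translate of $[V]$ feasible, so $\hat d\le\deg V$ eventually.

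Take any subsequence with $\hat d=d$ and $\hat Z\to Z$. The fitted distributions converge weakly to $P$. The characteristic function of each fitted error dominates, in modulus, that of the corresponding fitted marginal. The symmetrized errors are therefore tight. Since the medians are zero, the errors themselves are tight, and so are the fitted latent vectors.

Along a further subsequence, all these distributions converge. Because incidence is closed, the limits give a representation of $P$ on $\mathbb R^p\cap\operatorname{supp}Z$. By Theorem 2.1, $Z$ contains a component $[V+c]$. Since $d\le\deg V$, it follows that $d=\deg V$ and $Z=[V+c]$. Compactness of the spaces $\mathcal Z_d$ proves the first assertion.

Symmetry is preserved under weak limits, so Corollary 2.1 gives the second assertion. Finally, suppose a dimension smaller than $k$ is used and $\hat d$ is bounded along a subsequence. The same argument would give a representation of $P$ on a set of that smaller dimension, contrary to Corollary 2.1. ∎
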